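\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{{\cal F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}

\title{A Sharp Lower Bound for the Bootstrap Estimate of the Loss of the Highly Adaptive Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The second-order remainder of a targeted estimator is bounded in terms of the excess risks of its nuisance estimators. Van der Laan (2017) proposed to estimate these excess risks by bootstrapping the highly adaptive lasso (HAL). We determine how much of the excess risk this recovers. We consider squared error and logistic regression with arbitrary $d$-dimensional covariates, a bounded outcome with conditional variance bounded away from zero, and a fixed, correct bound on the sectional variation norm. If HAL is refitted over its whole basis, then with high probability one bootstrap sample recovers at least the fraction $2-\sqrt2-\eps$ of the excess risk (symmetrized in the logistic case), up to an additive term of order $d^5(\log n)^8/n$. For resamples of size $m\le n$ proportional to $n$, the constant is $2-2\sqrt{m/(m+n)}$, which equals one at $m=n/3$. A squared error example with growing $d$ shows that these constants are optimal.

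For the average treatment effect under strong positivity, we obtain a confidence interval with uniform asymptotic coverage when $d\leq n^{1/12}$. Its length $O(\sqrt{d/n})$ is minimax rate optimal if also $d\geq n^{a}$ for some $a>0$. In that range the original conservative interval, which refits only the selected basis functions, has worst case coverage tending to zero.
\end{abstract}

\section{Introduction}

Let $O_1,\ldots,O_n$ be independent draws from $P_0$, with empirical measure $P_n$, and let $\Psi(P_0)$ be a pathwise differentiable target. The error of a one-step or targeted estimator is an empirical mean plus a second-order remainder. In many problems the remainder is bounded in terms of the excess risks
\[
d_0(Q_n,Q_0)=P_0L(Q_n)-P_0L(Q_0)
\]
of the nuisance estimators $Q_n$. When the covariates are numerous, it can be much larger than $n^{-1/2}$.

Van der Laan (2017) addressed this for the HAL-MLE, the empirical risk minimizer over functions of bounded sectional variation norm (Benkeser and van der Laan, 2016). His conservative confidence interval replaces $d_0(Q_n,Q_0)$ by
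\[
d_n(Q_n^{\#},Q_n)=P_nL(Q_n^{\#})-P_nL(Q_n),
\]
where $Q_n^{\#}$ is fitted to a bootstrap sample. He showed that in fixed dimension both quantities are $o_P(n^{-1/2})$. This leaves open whether the second is comparable to the first, which is what the method needs when the remainder matters.

In this article we give the optimal comparison. We work with squared error or logistic regression, a bounded outcome with conditional variance bounded below, and a fixed variation bound that $Q_0$ satisfies. Suppose that the refit uses $m$ resampled observations, where $m/n\le1$ is bounded away from zero, and that it may use every basis function. Theorem~\ref{main} shows that, with probability at least $1-1/n$ and for every covariate distribution,
\begin{equation}\label{intro}
d_n(Q_n^{\#},Q_n)\ \geq\ \Big(2-2\sqrt{\frac{m}{m+n}}-\eps\Big)\bar d_0(Q_n,Q_0)-K_\eps\frac{d^5(\log n)^8}{n}.
\end{equation}
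Here $\bar d_0=d_0$ for squared error, and $\bar d_0$ is the symmetrized version of $d_0$ for the logistic loss. For $m=n$ the constant is $2-\sqrt2\approx0.586$. Theorem~\ref{sharp} shows, for squared error and growing $d$, that the constant is optimal for every ratio $m/n$. Thus the usual bootstrap can miss about $41\%$ of the loss and, to leading order, no more. The largest resampling fraction that is always conservative to leading order is $1/3$.

It is essential that the refit can select new basis functions. The original proposal keeps only those selected by $Q_n$, and in our example it recovers a vanishing fraction of the loss. Theorem~\ref{ate} gives the consequence for the average treatment effect when $n^a\leq d\leq n^{1/12}$. The original conservative interval has worst case coverage tending to zero. A cross-fitted interval with unrestricted refits is uniformly valid and has minimax length up to a constant.

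\subsection{Organization}
Section~\ref{form} defines the model and bounds what the restricted bootstrap can detect. Section~\ref{boot} proves (\ref{intro}) from two approximation lemmas. Section~\ref{examples} treats a factorial design, in which the constant is attained, and the average treatment effect. Section~\ref{disc} discusses limitations. The Appendix proves the remaining lemmas and the minimax bound.

\subsection{Why a universal constant exists}
A bootstrap sample carries the noise of the data and an uncorrelated resampling noise of the same size. If both were Gaussian, refitting would amount to multiplying the noise by $\sqrt2$. The optimal value of the fitting problem is convex in the noise level, and (\ref{intro}) follows by comparing its slopes at $1$ and $\sqrt2$.

The main work is to justify this for non-Gaussian outcomes and multinomial weights. The number of active basis functions can be a power of $n$, and we assume no eigenvalue condition on the design. We first use Stein's formula for degrees of freedom to replace any fit by a nearly optimal sparse one. We then apply Lindeberg's method on small supremum norm balls of sparse fits.

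\subsection{Relation to literature on resampling estimates of risk}
Cai and van der Laan (2020) proved bootstrap consistency for the targeted HAL estimator in fixed dimension. Sharper rates for the HAL-MLE are due to Bibaut and van der Laan (2019) and Fang et al.\ (2021). Lin and Han (2026) proved bootstrap consistency for debiased machine learning, without refitting the nuisances. These bootstrap results concern a negligible remainder.

Bootstrap estimation of prediction error goes back to Efron (1983). Arlot (2009) studied the bootstrap mean of $d_n(Q_n^{\#},Q_n)$ as part of a resampling penalty, and obtained leading constant one for histograms. Theorem~\ref{sharp} shows that the constant for HAL can be smaller. El Karoui and Purdom (2018) found bootstrap bias in linear regression with dimension proportional to $n$. For general classes, local Rademacher complexities give data dependent risk bounds with large constants (Bartlett et al., 2005; Koltchinskii, 2006). Closest in aim is the wild refitting of Wainwright (2025), which bounds the fixed design risk of constrained least squares by refitting on perturbed responses. It requires a noise scale matched to the estimation error, and its bound contains a pilot error term. Inequality (\ref{intro}) concerns the ordinary nonparametric bootstrap and the population risk, and its constant is optimal.

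Several tools are borrowed. Studying constrained least squares through its optimal value follows Chatterjee (2014). The degrees of freedom identity is that of Meyer and Woodroofe (2000). Lindeberg's method for a smoothed maximum is from Chatterjee (2005) and Chernozhukov et al.\ (2013). The lasso universality theorems of Korada and Montanari (2011) and Han and Shen (2023) replace the entries of a random design, whereas we keep an arbitrary design and replace the noise. Our minimax bound adapts the mixture arguments of Robins et al.\ (2009), Collier et al.\ (2017) and Bradic et al.\ (2019) to the indicator basis.

\section{Formulation of the estimation problem and motivation for an unrestricted bootstrap}\label{form}

\subsection{Statistical model and loss function}
Let $O=(X,Y)$ with $X\in[0,1]^d$ and $|Y|\leq1$. Write $\phi_u(x)=I(u\leq x)$. The cadlag functions with sectional variation norm at most $C$ form the class
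\[
\F=\Big\{\textstyle\int\phi_u\,d\mu(u):\ \mu\mbox{ a signed measure on $[0,1]^d$ of total variation at most }C\Big\}.
\]
Rounding $u$ down to dyadic grids shows that $\F$ is pointwise measurable. We use the loss
\[
L(Q)(O)=\Lambda(Q(X))-YQ(X),
\]
where $\Lambda(x)=x^2/2$ (squared error), or $\Lambda(x)=\log(1+e^x)$ with $Y\in\{0,1\}$ (logistic).

{\bf Model assumption:} For constants $C,v>0$,
\begin{equation}\label{model}
E_0(Y\mid X)=\Lambda'(Q_0(X))\mbox{ for some }Q_0\in\F,\qquad \mbox{Var}_0(Y\mid X)\geq v .
\end{equation}
The distribution of $X$ is unrestricted. In the logistic case the variance condition holds automatically for some $v=v(C)$.

{\bf Symmetrized dissimilarity:} Define
\[
J_Q=(Q-Q_0)\{\Lambda'(Q)-\Lambda'(Q_0)\},\qquad \bar d_0(Q,Q_0)=\tfrac12P_0J_Q .
\]
For squared error, $\bar d_0=d_0=\frac12P_0(Q-Q_0)^2$. For the logistic loss, $\bar d_0$ is the average of the Kullback--Leibler divergences in the two directions, so $\bar d_0\geq d_0/2$.

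\subsection{The HAL-MLE and its bootstrap}
Fix $\gamma_0>0$. Let $P_n^{\#}$ be the empirical measure of $m=\gamma n$ independent draws from $P_n$, where $\gamma_0\leq\gamma\leq1$. Let $Q_n$ and $Q_n^{\#}$ be any minimizers over $\F$ of $P_nL(Q)$ and $P_n^{\#}L(Q)$. Put $d_n(Q,Q_n)=P_nL(Q)-P_nL(Q_n)$ and
\[
\ell=\log n,\qquad \rho_n=\frac{d^5\ell^8}{n},\qquad \sigma=\sqrt{1+1/\gamma},\qquad \kappa(\gamma)=2\Big(1-\frac1\sigma\Big).
\]
We do not rescale $d_n$ when $m<n$. The constants $K$ and those in $O(\cdot)$ may change from line to line. They do not depend on $n$, $d$, $P_0$ or $\eps$.

\subsection{A ceiling for the restricted bootstrap}
By Carath\'eodory's theorem, $Q_n$ can be chosen to use at most $n+1$ basis functions. The {\em restricted bootstrap} starts from such a $Q_n$. It minimizes $P_n^{\#}L(Q)$ over the $Q\in\F$ spanned by those functions and the intercept. This is the constraint $Q\ll Q_n$ of van der Laan (2017). Denote the minimizer by $Q_n^{\#,res}$.

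\begin{lemma}\label{ceiling}
For any loss that is bounded and Lipschitz in $Q(X)$, every $d$ and every sample,
\[
E\{d_n(Q_n^{\#,res},Q_n)\mid P_n\}\leq K\sqrt{\ell/n}.
\]
\end{lemma}
{\bf Proof:} Since $Q_n$ is feasible, $d_n(Q_n^{\#,res},Q_n)\leq2\sup|(P_n^{\#}-P_n)L(Q)|$, with the supremum over the restricted class. Given $P_n$, this class is $C$ times the symmetric convex hull of at most $n+2$ fixed indicators. Apply symmetrization, contraction and the maximal inequality for a finite class. $\Box$

The true loss can be of order $\sqrt{d/n}$, as Section~\ref{factorial} shows. From now on the bootstrap is therefore unrestricted unless stated otherwise.

\section{The nonparametric bootstrap for the loss of the HAL-MLE}\label{boot}

\begin{theorem}\label{main}
{\bf Assumption:} $P_0$ satisfies (\ref{model}).

{\bf Conclusion:} For each $\eps>0$ there is a $K_\eps$, depending only on $(\eps,C,v,\gamma_0)$, such that for all $n\geq2$ and $d\geq1$,
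\[
\{\kappa(\gamma)-\eps\}\,\bar d_0(Q_n,Q_0)-K_\eps\rho_n\ \leq\ d_n(Q_n^{\#},Q_n)\ \leq\ K_\eps\{d_n(Q_0,Q_n)+\rho_n\}
\]
with probability at least $1-1/n$ over the data and one bootstrap sample.
\end{theorem}

All the dissimilarities are bounded. In the proof we may thus take $\eps$ small and $n$ large.

\subsection{Gaussian approximation of the fitting problem}
Condition on $X_1,\ldots,X_n$. Let $\xi_i=Y_i-\Lambda'(Q_0(X_i))$, and let $v_i\in[v,1]$ be its variance. The set
\[
T=\{(Q(X_i)-Q_0(X_i))_{i\leq n}:Q\in\F\}\subset[-2C,2C]^n
\]
is a polytope that contains $0$ and has at most $2(n+1)^d$ vertices. Define
\[
B_i(u)=\Lambda(Q_0(X_i)+u)-\Lambda(Q_0(X_i))-\Lambda'(Q_0(X_i))u,\qquad B(t)=\sum_iB_i(t_i).
\]
There is a $c=c(C)>0$ with $c\leq B_i''\leq1$ on $[-2C,2C]$. Let
\[
F(z)=\max_{t\in T}\{z\cdot t-B(t)\},
\]
with maximizer $t(z)$. Then $Q_n$ corresponds to $\hat t=t(\xi)$, and $F(\xi)=nd_n(Q_0,Q_n)$. With $|\cdot|$ the Euclidean norm,
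\begin{equation}\label{growth}
F(z)\geq c|t(z)|^2/2,\qquad F(sz)\leq s^2F(z)/c\quad(s\geq1).
\end{equation}
The first inequality is strong concavity, comparing $t(z)$ with $0$. For the second, evaluate the objective for $z$ at $(c/s)t(sz)\in T$ and use $c|t|^2\leq2B(t)\leq|t|^2$.

Let $g$ have independent $N(0,v_i)$ coordinates, and put
\[
h(s)=EF(sg),\qquad D=\eps^{-12}d^5\ell^8,\qquad H=h(1)+D .
\]
The function $h$ is convex, nonnegative and $Kn$-Lipschitz, and $h(0)=0$. By (\ref{growth}), on bounded intervals it is at most $KH$, and hence also $KH$-Lipschitz.

\begin{lemma}\label{univ}
Let $\zeta_1,\ldots,\zeta_n$ be independent with mean zero and variances $s^2v_i$. Suppose that $s\leq K_0$, $|\zeta_i|\leq K_0\ell$ and $E|\zeta_i|^3\leq K_0$. For sufficiently small $\eps$, with probability at least $1-Kn^{-3}$,
\[
|F(\zeta)-h(s)|\leq K\eps H .
\]
\end{lemma}

\begin{lemma}\label{quad}
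(a) Let $\chi_i$ be independent with mean zero and $|\chi_i|\leq K_0\ell$. Let $\psi_i(0)=0$ and $|\psi_i'(u)|\leq K_0|u|$. With probability at least $1-Kn^{-4}$,
\[
\Big|\sum_i\chi_i\psi_i(t_i)\Big|\leq K\ell^3\sqrt{d(1+|t|^2)}\quad\mbox{for all }t\in T.
\]
(b) With probability at least $1-Kn^{-3}$ over $X_1,\ldots,X_n$,
\[
|(P_n-P_0)J_Q|\leq\eps(P_n+P_0)J_Q+KD/n\quad\mbox{for all }Q\in\F .
\]
\end{lemma}
Here $K$ may depend on $K_0$. The proofs are in Appendices~\ref{AppA} and~\ref{AppB}.

\subsection{Proof of Theorem \ref{main}}
{\bf Independent weights:} Let $w_i$ be independent Poisson$(\gamma)$ variables, independent of the data. The bootstrap counts have the law of $w$ given $\sum_iw_i=m$, an event of probability at least $1/(3\sqrt n)$. It therefore suffices to prove the inequalities for Poisson weights, with failure probability $Kn^{-3}$.

Put $\chi_i=(\min(w_i,\ell)-\gamma)/\sqrt\gamma$. Then $E\chi_i=O(n^{-3})$ and $E\chi_i^2=1+O(n^{-3})$. We discard the event $\max_iw_i>\ell$, which has probability $O(n^{-3})$. For $x\in\R^2$ define
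\[
N(t)=\Big(\sum_i\xi_it_i,\ \sum_i\chi_i\xi_it_i\Big),\qquad \Phi(x)=\max_{t\in T}\{x\cdot N(t)-B(t)\}.
\]
If $1/2\leq|x|\leq\sigma+1$, Lemma~\ref{univ} applies to $\zeta_i=(x_1+x_2\chi_i)\xi_i$ with $s=|x|+O(n^{-3})$. It gives
\begin{equation}\label{rot}
\Phi(x)=h(|x|)+O(\eps H).
\end{equation}
Let $e=(1,0)$, $p=(1,\gamma^{-1/2})$ and $\lambda=\sqrt\eps$, so that $|p|=\sigma$. Let $x^\perp$ denote a unit vector orthogonal to $x$. We work on the event that (\ref{rot}) holds at the twelve points
\begin{equation}\label{points}
\sigma e,\quad p/\sigma,\quad\mbox{and}\quad x,\ \ x\pm\lambda x^\perp,\ \ x\pm\lambda x/|x|\quad\mbox{for }x\in\{e,p\}.
\end{equation}

{\bf The bootstrap fit nearly attains $\Phi(p)$:} The point $t^{\#}\in T$ corresponding to $Q_n^{\#}$ maximizes
\[
\gamma^{-1}\sum_iw_i\{\xi_it_i-B_i(t_i)\}=p\cdot N(t)-B(t)-\gamma^{-1/2}\sum_i\chi_iB_i(t_i).
\]
By Lemma~\ref{quad}(a), applied to $\chi_i-E\chi_i$, the last term is at most $K\eps\{B(t)+H\}$ in absolute value, uniformly in $t$. The maximum is nonnegative, so for small $\eps$,
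\[
\tfrac34B(t^{\#})\leq p\cdot N(t^{\#})+H\leq\tfrac12\{\Phi(2p)+B(t^{\#})\}+H .
\]
By (\ref{growth}) and (\ref{rot}), $B(t^{\#})\leq KH$. The same bound holds at the maximizer that defines $\Phi(p)$. Comparing these two points gives
\begin{equation}\label{near}
p\cdot N(t^{\#})-B(t^{\#})=h(\sigma)+O(\eps H).
\end{equation}
Also $\hat t$ attains $\Phi(e)$. Since $y\cdot N(t)-B(t)\leq\Phi(y)$, it follows that
\begin{equation}\label{subgrad}
(y-x)\cdot N(t)\leq h(|y|)-h(|x|)+K\eps H
\end{equation}
for $(x,t)\in\{(e,\hat t),(p,t^{\#})\}$ and every $y$ in (\ref{points}).

{\bf Comparison of slopes:} Put $S=e\cdot N(\hat t)$ and $S^{\#}=p\cdot N(t^{\#})/\sigma$. The points $y=p\pm\lambda p^\perp$ satisfy $0\le|y|-\sigma\leq\lambda^2$. Hence (\ref{subgrad}) gives $|p^\perp\cdot N(t^{\#})|\leq K\lambda H$, and so
\[
e\cdot N(t^{\#})=S^{\#}/\sigma+O(\lambda H).
\]
By definition, $nd_n(Q_n^{\#},Q_n)=\Phi(e)-e\cdot N(t^{\#})+B(t^{\#})$. With (\ref{near}) this becomes
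\begin{equation}\label{identity}
nd_n(Q_n^{\#},Q_n)=(\sigma-1/\sigma)S^{\#}-\{h(\sigma)-h(1)\}+O(\lambda H).
\end{equation}
Now use (\ref{subgrad}) with $(x,y)=(e,\sigma e)$ and with $(x,y)=(p,p/\sigma)$:
\[
(\sigma-1)S-K\eps H\ \leq\ h(\sigma)-h(1)\ \leq\ (\sigma-1)S^{\#}+K\eps H .
\]
Since $\sigma-1/\sigma=(\sigma-1)(1+1/\sigma)$, we obtain
\begin{equation}\label{key}
nd_n(Q_n^{\#},Q_n)\geq\frac{h(\sigma)-h(1)}{\sigma}-K\lambda H\geq\Big(1-\frac1\sigma\Big)S-K\lambda H .
\end{equation}

{\bf Return to the population loss:} By (\ref{rot}) at $e$, we have $H\leq2\Phi(e)+2D\leq2S+2D$. First-order optimality of $\hat t$ in the direction of $0$, followed by Lemma~\ref{quad}(b), gives
\[
S\geq\sum_i\hat t_iB_i'(\hat t_i)=nP_nJ_{Q_n}\geq2(1-2\eps)\,n\bar d_0(Q_n,Q_0)-KD .
\]
Substituting in (\ref{key}) proves the lower bound with $K\sqrt\eps$ in place of $\eps$, which suffices. For the upper bound, (\ref{near}) gives $S^{\#}\leq KH$. By (\ref{identity}),
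\[
nd_n(Q_n^{\#},Q_n)\leq KH\leq K\{nd_n(Q_0,Q_n)+D\}.\qquad\Box
\]

\section{Examples}\label{examples}

\subsection{A factorial design in which the constant is attained}\label{factorial}

{\bf Covariates:} Let $V_1,\ldots,V_j$ be independent and uniform on $\{1,\ldots,r\}$. Code them by the $d=jr$ binary covariates $X_{l,i}=I(V_l\neq i)$. On the $M=r^j$ cells of this design, the basis functions $\phi_u$ are exactly the products $\prod_lI(V_l\in A_l)$, for arbitrary sets $A_l$. For $z=(z_1,\ldots,z_j)$ with $z_l\in\{-1,1\}^r$, put
\[
f_z=\prod_{l=1}^jz_l(V_l),\qquad q_l(z,z')=z_l\cdot z_l'/r .
\]
Each $f_z$ is a signed sum of $2^j$ basis functions, and $E_0f_zf_{z'}=\prod_lq_l(z,z')$.

{\bf Outcome and sample size:} Let $Y$ be a fair sign independent of $X$. We use squared error, so that $Q_0=0$. Put
\[
\beta_*=\sqrt{2d\log2},\qquad n=\lceil\{2^jM/(C\beta_*)\}^2\rceil .
\]
For fixed $j\geq6$ and $r\to\infty$, we have $d\asymp n^{1/(2j-1)}$, $M/n\asymp\sqrt{d/n}$ and $\rho_n=o(M/n)$.

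\begin{theorem}\label{sharp}
Fix $C>0$, $\gamma\in(0,1]$ and $\eps>0$, and let $m=\lceil\gamma n\rceil$. For every sufficiently large fixed $j$, with probability tending to one as $r\to\infty$,
\[
\Big|\frac{2n}{M}d_0(Q_n,Q_0)-1\Big|\leq\eps,\qquad
\Big|\frac{d_n(Q_n^{\#},Q_n)}{d_0(Q_n,Q_0)}-\kappa(\gamma)\Big|\leq\eps .
\]
Hence $\kappa(\gamma)$ cannot be increased in Theorem~\ref{main}. For the restricted bootstrap, the ratio $d_n(Q_n^{\#,res},Q_n)/d_0(Q_n,Q_0)$ tends to zero in probability.
\end{theorem}

For Gaussian noise, $\F$ behaves here like a Euclidean ball that is just large enough to contain the vector of cell means. The next lemma, proved in Appendix~\ref{AppC}, makes this precise. Let $h_*(s)=s^2/2$ for $0\le s\leq1$ and $h_*(s)=s-1/2$ for $s\geq1$.

\begin{lemma}\label{ball}
Fix $\eps\in(0,1)$ and a sufficiently large $j$. With probability tending to one as $r\to\infty$, we have $|h(s)-Mh_*(s)|\leq K\eps M$ for all $0\leq s\leq\sigma+1$.
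\end{lemma}

\noindent{\bf Proof of Theorem \ref{sharp}:} We work on the event of Lemma~\ref{ball} and the events in the proof of Theorem~\ref{main}. For large $r$ we have $H\leq KM$. The derivative of $h_*$ is Lipschitz, and it equals one at both $1$ and $\sigma$. So (\ref{subgrad}) with $y=x\pm\lambda x/|x|$ shows that $S$ and $S^{\#}$ both equal $M+O(\lambda M)$. By (\ref{identity}),
\[
nd_n(Q_n^{\#},Q_n)=(1-1/\sigma)M+O(\lambda M).
\]
Next, $\frac n2P_nJ_{Q_n}=B(\hat t)=S-\Phi(e)=M/2+O(\lambda M)$. Lemma~\ref{quad}(b) turns this into $nd_0(Q_n,Q_0)=M/2+O(\lambda M)$. The constants do not depend on $j$, and $\lambda=\sqrt\eps$ is arbitrarily small. This proves the two bounds. The last claim follows from Lemma~\ref{ceiling}, since $\ell/d\to0$. $\Box$

\subsection{Nonparametric estimation of the average treatment effect}

{\bf Statistical model and target parameter:} Let $O=(W,A,Y)$ with $W\in[0,1]^d$ and $A,Y\in\{0,1\}$. Write $\bar Q(A,W)=E(Y\mid A,W)$ and $G(W)=P(A=1\mid W)$. Fix $C>1/2$ and $\delta\in(0,1/2)$. The model ${\cal M}_d$ requires $\bar Q$ and $G$ to take values in $[\delta,1-\delta]$ and to have sectional variation norm at most $C$. The distribution of $W$ is arbitrary. The target is $\Psi(P)=E\{\bar Q(1,W)-\bar Q(0,W)\}$. Its canonical gradient is $D^*=U(\bar Q,G)-\Psi(P)$, where
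\[
U(\bar Q,G)=\Big(\frac{A}{G(W)}-\frac{1-A}{1-G(W)}\Big)\{Y-\bar Q(A,W)\}+\bar Q(1,W)-\bar Q(0,W).
\]

{\bf The restricted conservative interval:} Written on the scale of the estimator, the conservative interval of van der Laan (2017, Sections 4 and 5.1) has as half-width the bootstrap $0.95$-quantile of
\[
|(P_n^{\#}-P_n)U(\bar Q_n^{\#,res},G_n^{\#,res})|+8\delta^{-3/2}\{d_n(\bar Q_n^{\#,res},\bar Q_n)\,d_n(G_n^{\#,res},G_n)\}^{1/2}.
\]
We allow any center and any loss as in Lemma~\ref{ceiling}. The fits are mapped into $[\delta,1-\delta]$ by a fixed Lipschitz function, such as truncation or his rescaled logistic link.

{\bf An unrestricted conservative interval:} Take $n$ even and split the sample into two halves. On half $k$, compute the squared error HAL-MLEs of $\bar Q_0$ and $G_0$. Draw one bootstrap sample of size $n/2$ from that half, and let $\Delta_{1k}$ and $\Delta_{2k}$ be the two resulting unrestricted values of $d_n$. Evaluate $U$ at each observation, using the fits from the other half truncated to $[\delta,1-\delta]$. Let $\psi_n$ and $\hat\sigma_n^2$ be the mean and variance of these $n$ values. Thus $\psi_n$ is the cross-fitted one-step estimator (Chernozhukov et al., 2018). Define
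\[
I_n=\psi_n\pm\Big\{1.96\,\hat\sigma_n/\sqrt n+4\delta^{-3/2}\sum_{k=1}^2(\Delta_{1k}\Delta_{2k})^{1/2}\Big\}.
\]

\begin{theorem}\label{ate}
(a) If $d=d(n)\leq n^{1/12}$, then
\[
\liminf_{n\to\infty}\ \inf_{P\in{\cal M}_d}P(\Psi(P)\in I_n)\geq0.95,\qquad\sup_{P\in{\cal M}_d}E_P|I_n|\leq K\sqrt{d/n}.
\]
For fixed $d$ and $P_0$, the ratio of $|I_n|$ to the length of the efficient Wald interval tends to one in probability.

(b) Let $n^a\leq d\leq n$ for a fixed $a>0$. There are $P^\circ=P^\circ_{(n)}\in{\cal M}_d$ such that any intervals $I_n'$ of length $o_P(\sqrt{d/n})$ under $P^\circ$ satisfy
\[
\inf_{P\in{\cal M}_d}P(\Psi(P)\in I_n')\to0 .
\]

(c) In the range of (b), the worst case coverage of the restricted conservative interval tends to zero.
\end{theorem}
By (b) and Markov's inequality, the expected length in (a) has the minimax order when $n^a\leq d\leq n^{1/12}$.

\noindent{\bf Proof:} (a) Let $e_{1k}$ and $e_{2k}$ be the true excess risks of the fits on half $k$. The basis functions have VC dimension at most $d+1$. The basic inequality for an empirical risk minimizer, symmetrization, contraction and the VC maximal inequality give
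\begin{equation}\label{vc}
Ee_{ik}+E\Delta_{ik}\leq K\sqrt{d/n};
\end{equation}
see van der Vaart and Wellner (1996). Since $U$ is bounded, this proves the length bound.

The function $U$ is Lipschitz in the fits. By positivity, (\ref{vc}) and Chebyshev's inequality given the training half, uniformly over ${\cal M}_d$,
\[
\psi_n-\Psi(P_0)=P_nD^*(P_0)+\tfrac12(R_1+R_2)+o_P(n^{-1/2}),\qquad\hat\sigma_n^2=P_0D^*(P_0)^2+o_P(1).
\]
Here, with $\bar Q,G$ the truncated fits from half $k$,
\[
R_k=E_0\Big[(G-G_0)(W)\Big\{\frac{(\bar Q-\bar Q_0)(1,W)}{G(W)}+\frac{(\bar Q-\bar Q_0)(0,W)}{1-G(W)}\Big\}\Big].
\]
Truncation does not increase the errors. The Cauchy--Schwarz inequality therefore gives $|R_k|\leq2\sqrt2\,\delta^{-3/2}(e_{1k}e_{2k})^{1/2}$. Since $\kappa(1)>1/2$, Theorem~\ref{main} gives $e_{ik}\leq2\Delta_{ik}+K\rho_n$ with probability $1-O(1/n)$. Hence
\[
|R_k|\leq8\delta^{-3/2}(\Delta_{1k}\Delta_{2k})^{1/2}+K\{\rho_n(\Delta_{1k}+\Delta_{2k})\}^{1/2}+K\rho_n .
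\]
By (\ref{vc}) and $d\leq n^{1/12}$, the last two terms are uniformly $o_P(n^{-1/2})$. The variable $D^*(P_0)$ is bounded and has variance at least $\delta(1-\delta)$. Coverage now follows from the Berry--Esseen theorem.

For fixed $d$ the loss class is Donsker and the fits are consistent. So, for either regression, $d_n(Q_0,Q_n)\leq-(P_n-P_0)\{L(Q_n)-L(Q_0)\}=o_P(n^{-1/2})$. The upper bound of Theorem~\ref{main} gives $\Delta_{ik}=o_P(n^{-1/2})$.

(b) This is proved in Appendix~\ref{AppD}.

(c) Given $P_n$, the bootstrap value of $U$ is a bounded Lipschitz function of three functions, corresponding to $\bar Q(0,\cdot)$, $\bar Q(1,\cdot)$ and $G$. Each lies in $C$ times the symmetric convex hull of at most $n+2$ fixed indicators. The contraction inequality of Maurer (2016) bounds the Rademacher complexity of such a composition by a constant times the sum of the three complexities. With Lemma~\ref{ceiling}, the variable defining the interval thus has bootstrap mean at most $K\sqrt{\ell/n}$. By Markov's inequality, the interval has length at most $K\sqrt{\ell/n}$ for every sample. Now apply (b). $\Box$

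\section{Discussion}\label{disc}
The nonparametric bootstrap need not estimate the loss of the HAL-MLE with a ratio tending to one. It does recover a universal fraction of that loss, and a conservative confidence interval needs nothing more. The price is a refit over the whole basis, although a single refit suffices. Our negative results require growing dimension and do not conflict with the fixed dimension limit theory of van der Laan (2017).

The proof of Theorem~\ref{main} uses the indicator basis only through the number of vertices of $T$ and the bound on their coordinates. It therefore applies to any correctly specified $\ell_1$-constrained regression with at most $(n+1)^d$ features bounded by one, under the same conditions on $Y$.

We do not know the best power of $d$ in $\rho_n$, which is the source of the restriction $d\leq n^{1/12}$. Optimality of $\kappa(\gamma)$ is proved only for squared error and growing $d$, and a larger constant may hold in each fixed dimension. The interval $I_n$ uses cross-fitting, and its coverage guarantee is uniform but asymptotic. We have not treated a bound $C$ chosen by cross-validation.

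\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Arlot, S. (2009). Model selection by resampling penalization. {\em Electron. J. Stat.} 3.

Bartlett, P., Bousquet, O. and Mendelson, S. (2005). Local Rademacher complexities. {\em Ann. Statist.} 33.

Benkeser, D. and van der Laan, M. (2016). The highly adaptive lasso estimator. {\em Proc. IEEE DSAA}.

Bibaut, A. and van der Laan, M. (2019). Fast rates for empirical risk minimization over c\`adl\`ag functions with bounded sectional variation norm. arXiv:1907.09244.

Bradic, J., Chernozhukov, V., Newey, W. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Cai, W. and van der Laan, M. (2020). Nonparametric bootstrap inference for the targeted highly adaptive LASSO estimator. arXiv:1905.10299.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

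Chatterjee, S. (2014). A new perspective on least squares under convex constraint. {\em Ann. Statist.} 42.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. {\em Ann. Statist.} 41.

Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. {\em Econom. J.} 21.

Collier, O., Comminges, L. and Tsybakov, A. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. {\em Ann. Statist.} 45.

Efron, B. (1983). Estimating the error rate of a prediction rule. {\em J. Amer. Statist. Assoc.} 78.

El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? {\em J. Mach. Learn. Res.} 19.

Fang, B., Guntuboyina, A. and Sen, B. (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy--Krause variation. {\em Ann. Statist.} 49.

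Han, Q. and Shen, Y. (2023). Universality of regularized regression estimators in high dimensions. {\em Ann. Statist.} 51.

Koltchinskii, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. {\em Ann. Statist.} 34.

Korada, S. and Montanari, A. (2011). Applications of the Lindeberg principle in communications and statistical learning. {\em IEEE Trans. Inform. Theory} 57.

Ledoux, M. (2001). {\em The Concentration of Measure Phenomenon}. AMS.

Lin, Z. and Han, F. (2026). Bootstrap consistency for general double/debiased machine learning estimators. arXiv:2604.17239.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. {\em Proc. ALT}.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. {\em Ann. Statist.} 28.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. {\em Electron. J. Stat.} 3.

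Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. {\em Comm. Pure Appl. Math.} 61.

Talagrand, M. (2000). Rigorous low-temperature results for the mean field $p$-spins interaction model. {\em Probab. Theory Related Fields} 117.

van der Laan, M. (2017). Finite sample inference for targeted learning. arXiv:1708.09502.

van der Vaart, A. and Wellner, J. (1996). {\em Weak Convergence and Empirical Processes}. Springer.

Wainwright, M. (2025). Wild refitting for black box prediction. arXiv:2506.21460.

}

\appendix
\section*{Appendix}

\section{Gaussian approximation: Proof of Lemma \ref{univ}}\label{AppA}

We use two standard facts. First, for $0<\eta\leq4C$,
\begin{equation}\label{cover}
T\mbox{ is covered by $\exp(Kd\ell^2/\eta^2)$ supremum norm balls of radius }\eta .
\end{equation}
This is Maurey's argument. Write $t\in T$ as the mean of a random vertex. By Hoeffding's inequality, some average of $\lceil K\ell/\eta^2\rceil$ vertices is within $\eta$ of $t$ in all coordinates.

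Second, let $f$ be convex and $L$-Lipschitz, and let $\zeta$ have independent coordinates bounded by $b$. Talagrand's inequality (Ledoux, 2001, Chapter 4) states that
\begin{equation}\label{tal}
P(|f(\zeta)-Ef(\zeta)|>x)\leq K\exp\{-x^2/(Kb^2L^2)\}.
\end{equation}
The same bound holds, without convexity, for independent Gaussian coordinates with variances at most $b^2$.

Let $Z$ be standard normal in $\R^n$, and put $h_0=E\max_{t\in T}\{Z\cdot t-|t|^2/2\}$. Jensen's inequality and (\ref{growth}) give $h_0\leq EF(Z)\leq EF(g/\sqrt v)\leq KH$.

\begin{lemma}\label{sparse}
Let $z\in\R^n$, $0<\eps\leq1/2$ and $R=h_0+|t(z)|^2$. There is a point $t$ in a face of $T$ of dimension at most $4R/\eps$ such that
\[
|t-t(z)|^2\leq4\eps R,\qquad z\cdot t-B(t)\geq F(z)-4\eps R .
\]
\end{lemma}
{\bf Proof:} Put $t^*=t(z)$ and $\nu=z-\nabla B(t^*)$. Let $t$ be the Euclidean projection of $t^*+\nu+\eps Z$ onto $T$, and let $u=t-t^*$. Optimality of $t^*$ gives $\nu\cdot u\leq0$. The projection inequality gives $|u|^2-\nu\cdot u\leq\eps Z\cdot u$. Since $B_i''\leq1$,
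\[
|u|^2\leq\eps Z\cdot u,\qquad F(z)-\{z\cdot t-B(t)\}\leq-\nu\cdot u+|u|^2/2\leq\eps Z\cdot u .
\]
Moreover,
\[
EZ\cdot u=EZ\cdot t\leq h_0+E|t|^2/2\leq R+E|u|^2\leq R+\eps EZ\cdot u ,
\]
so $EZ\cdot u\leq2R$. Let $k$ be the dimension of the face that contains $t$ in its relative interior. Almost everywhere, the projection onto $T$ agrees locally with the projection onto the affine hull of that face. Its divergence is therefore $k$, and Stein's identity gives $EZ\cdot u=\eps Ek$. Some realization thus has $Z\cdot u+\eps k\leq4R$. Both terms are nonnegative, which proves the lemma. $\Box$

\medskip
{\bf Reduction to a finite set:} Let $T'$ consist of those $t\in T$ that are convex combinations of at most $K_1(H+|t|^2)/\eps$ vertices, with weights in $n^{-3}\mathbb{Z}$. Here $K_1$ is a large constant. The point of Lemma~\ref{sparse} satisfies $R\leq h_0+2|t|^2+8\eps R$, so $R\leq K(H+|t|^2)$. Represent it by Carath\'eodory's theorem within its face, and round the weights. The rounding moves each coordinate by at most $Kn^{-2}$. Hence, whenever $\max_i|z_i|\leq n$,
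\begin{equation}\label{finite}
F(z)\leq\max_{t\in T'}\{z\cdot t-B(t)+K\eps(H+|t|^2)\}.
\end{equation}

Put $\beta=d\ell/\eps^2$ and $\eta=\eps/\beta^2$. Partition $T'$ into cells $\Pi$, each contained in one ball of (\ref{cover}) and in one shell $k\leq H+|t|^2<2k$, where $k\in\{H,2H,4H,\ldots\}$. There are at most $K\ell$ nonempty shells. By the definition of $D$,
\begin{equation}\label{counts}
\log(\mbox{number of cells})\leq Kd\ell^2/\eta^2\leq K\eps^2H/\ell^2,\qquad
\log|\Pi|\leq Kkd\ell/\eps=K\eps k\beta .
\end{equation}
Let $F_\Pi(z)=\max_{t\in\Pi}\{z\cdot t-B(t)\}$.

{\bf Comparison on one cell:} We claim that
\begin{equation}\label{cell}
|EF_\Pi(\zeta)-EF_\Pi(sg)|\leq K\eps k .
\end{equation}
Fix $t^0\in\Pi$ and write $\tau=t-t^0$. Then $|\tau_i|\leq2\eta$ and $\sum_i|\tau_i|^3\leq16\eta k$. Define
\[
\Gamma(z)=\beta^{-1}\log\sum_{t\in\Pi}\exp[\beta\{z\cdot\tau-B(t)\}] .
\]
By (\ref{counts}), $\Gamma(z)$ is within $K\eps k$ of $F_\Pi(z)-z\cdot t^0$. The term $z\cdot t^0$ has mean zero under both laws, so it suffices to compare the means of $\Gamma$.

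Let $\langle\cdot\rangle_z$ denote the average over $\Pi$ with weights proportional to the summands in $\Gamma(z)$. Differentiation gives $|\partial_i^3\Gamma(z)|\leq8\beta^2\langle|\tau_i|^3\rangle_z$. Changing $z_i$ by $x$ multiplies each normalized weight by a factor between $e^{-4\beta\eta|x|}$ and $e^{4\beta\eta|x|}$. Note that $\beta\eta\leq1/\ell$.

For $u\in[0,1]$, let $z^u$ have independent coordinates, distributed as $\zeta_i$ with probability $u$ and as $sg_i$ otherwise. Write $z^u_{i,x}$ for this vector with coordinate $i$ replaced by $x$. Then, with $\zeta$ and $g$ independent of $z^u$,
\[
\frac{d}{du}E\Gamma(z^u)=\sum_iE\{\Gamma(z^u_{i,\zeta_i})-\Gamma(z^u_{i,sg_i})\}.
\]
Expand each term around $x=0$. The terms of order at most two cancel. We have $E|\zeta_i|^3e^{4\beta\eta|\zeta_i|}\leq K$, and the same holds for $sg_i$. So term $i$ is at most
\[
K\beta^2E\langle|\tau_i|^3\rangle_{z^u_{i,0}}\leq K\beta^2E\langle|\tau_i|^3\rangle_{z^u}
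\]
in absolute value. The last step uses independence and $Ee^{-4\beta\eta|z_i^u|}\geq1/K$. Summing over $i$ gives $K\beta^2\eta k=K\eps k$, which proves (\ref{cell}).

{\bf Combining the cells:} Each $F_\Pi$ is convex and $\sqrt{2k}$-Lipschitz. Apply (\ref{tal}) with $x$ a large multiple of $\eps k$, and take a union bound using (\ref{counts}). With probability at least $1-Kn^{-3}$, every cell satisfies $|F_\Pi(\zeta)-F_\Pi(sg)|\leq K\eps k$, and both vectors have coordinates bounded by $n$. Let $(z,z')$ be $(\zeta,sg)$ in either order. By (\ref{finite}), for some $\eps'=K\eps\leq1/2$,
\[
F(z)\leq\max_{t\in T}\{z'\cdot t-(1-\eps')B(t)\}+K\eps H\leq(1-2\eps')F(z')+\eps'F(2z')+K\eps H .
\]
By (\ref{growth}), $F(z)\leq(1+K\eps)F(z')+K\eps H$.

Finally, $\nabla F(z)=t(z)$, so (\ref{growth}) shows that $\sqrt F$ is $K$-Lipschitz. Gaussian concentration gives $|F(sg)-h(s)|\leq K\sqrt{\ell H}\leq K\eps H$ with probability at least $1-Kn^{-3}$. Since $h(s)\leq KH$, Lemma~\ref{univ} follows. $\Box$

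\section{Quadratic terms: Proof of Lemma \ref{quad}}\label{AppB}

(a) We follow the chaining argument of Rudelson and Vershynin (2008). For $t,t'\in T$ with $|t|^2,|t'|^2\leq k$,
\[
\sum_i\{\psi_i(t_i)-\psi_i(t_i')\}^2\leq Kk\,\|t-t'\|_\infty^2 .
\]
On this set the process is thus sub-Gaussian for the metric $K\ell\sqrt k\,\|t-t'\|_\infty$, and it vanishes at $0$. Chain down to supremum distance $1/n$, below which every increment is at most $K\ell$. By (\ref{cover}) and Dudley's tail bound, with probability at least $1-Kn^{-5}$ the supremum of its absolute value is at most
\[
K\ell\sqrt k\Big(\int_{1/n}^{4C}\frac{\sqrt d\,\ell}{\eta}\,d\eta+\sqrt\ell\Big)+K\ell\leq K\ell^3\sqrt{dk}.
\]
Take a union bound over the $O(\ell)$ relevant values $k=1,2,4,\ldots$.

(b) Apply (a) with Rademacher $\chi_i$ and $\psi_i(u)=uB_i'(u)\geq cu^2$. It shows that
\[
\Xi=\sup_{Q\in\F}\Big\{\Big|\sum_i\chi_iJ_Q(X_i)\Big|-\eps nP_nJ_Q\Big\}
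\]
is at most $x=Kd\ell^6/\eps$ with probability at least $1-Kn^{-4}$. Always $\Xi\leq Kn$. Let
\[
\Xi'=n\sup_{Q\in\F}\{|(P_n-P_0)J_Q|-\eps(P_n+P_0)J_Q\}.
\]
Replace $P_0$ by the empirical measure of an independent sample, using Jensen's inequality, and insert random signs. By convexity,
\[
E(\Xi'-2x)_+\leq E(2\Xi-2x)_+\leq Kn^{-3}.
\]
Hence $\Xi'\leq2x+1\leq KD$ with probability at least $1-Kn^{-3}$. $\Box$

\section{The factorial design: Proof of Lemma \ref{ball}}\label{AppC}

Identify functions on the cells with vectors in $\R^M$, and let $Z$ be standard normal in $\R^M$. Put
\[
\Theta=\sqrt{n/M}\,\F,\qquad h_1(s)=E\max_{\theta\in\Theta}\{sZ\cdot\theta-|\theta|^2/2\}\leq Ms^2/2 .
\]
With probability tending to one, all cell counts are $(1+o(1))n/M$. An expected maximum of this form increases with the noise variances and decreases with the quadratic coefficients. So $h(s)$ lies between two quantities of the form $(1+o(1))h_1((1+o(1))s)$. By convexity of $h_1$, we get $h=h_1+o(M)$ uniformly on bounded intervals.

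Let $\omega_z=f_z/\sqrt M$, a unit vector. Let ${\cal K}$ be the convex hull of the $\omega_z$, which is symmetric. Put $b=C2^{-j}\sqrt n$, so that $b\beta_*/M\to1$. Let ${\cal U}$ be the span of the functions that depend on at most $j-1$ factors. Its dimension is at most $jM/r$. Writing $I(V_l\in A_l)=\{1+z_l(V_l)\}/2$ shows that each basis function equals $2^{-j}f_z$ plus an element of ${\cal U}$. Hence
\[
b{\cal K}\subset\Theta\subset b{\cal K}+{\cal U}.
\]

{\bf Upper bound:} Only $s>1$ needs proof. Let $Z'$ be the projection of $Z$ onto ${\cal U}$, and write $sZ=(s-1)(Z-Z')+\{Z+(s-1)Z'\}$. The Gaussian maximal inequality over the $2^d$ values of $z$ gives
\[
h_1(s)\leq(s-1)b\beta_*+\tfrac12E|Z+(s-1)Z'|^2=Mh_*(s)+o(M).
\]

{\bf Lower bound:} We use a second moment argument of the kind used for $p$-spin models with large $p$ (Talagrand, 2000). Let $\alpha=1-\eps$, $\beta=\alpha\beta_*$ and $\pi=P(N(0,1)\geq\beta)$. With $E_z$ the uniform average over $z$, define
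\[
\tau_0=\pi^{-1}E_zI(Z\cdot\omega_z\geq\beta),\qquad\tau=\pi^{-1}E_z\{\omega_zI(Z\cdot\omega_z\geq\beta)\}.
\]
Clearly $E\tau_0=1$. We will show that
\begin{equation}\label{second}
E\tau_0^2\to1,\qquad E|\tau|^2\leq(1+o(1))\beta^2/M .
\end{equation}
Granting this, $\theta=b\tau/\max(1,\tau_0)$ belongs to $b{\cal K}$ and satisfies
\[
EZ\cdot\theta\geq b\beta E\min(1,\tau_0)=(\alpha-o(1))M,\qquad E|\theta|^2\leq(1+o(1))M .
\]
Evaluating the objective at $\min(s,1)\theta$ gives $h_1(s)\geq M\{h_*(s)-s\eps-o(1)\}$, as required.

To prove (\ref{second}), let $q=\omega_z\cdot\omega_{z'}=\prod_lq_l$ for independent $z,z'$. The $q_l$ are independent averages of $r$ fair signs, so $Eq=0$ and $Eq^2=1/M$. Let $\pi^2\Upsilon(q)$ be the probability that two standard normal variables with correlation $q$ both exceed $\beta$. Then
\[
E\tau_0^2=E\Upsilon(q),\qquad E|\tau|^2=E[q\{\Upsilon(q)-1\}].
\]
The derivative of a bivariate normal orthant probability in $q$ is the density at the corner. With $\varphi$ the standard normal density, this reads
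\[
\Upsilon'(q)=\frac{\varphi(\beta)^2}{\pi^2}\,\frac{\exp\{\beta^2q/(1+q)\}}{\sqrt{1-q^2}} .
\]
Hence $\Upsilon(q)=1+(1+o(1))\beta^2q$ uniformly for $|q|\leq r^{-2}$. This gives (\ref{second}), provided the event $|q|>r^{-2}$ contributes less than every power of $1/r$. That event has probability at most $2j\exp(-r^{1-4/j}/2)$. By H\"older's inequality, it remains to bound $E\Upsilon(q)^{1/\alpha}$ by a polynomial in $r$.

For $q\leq0$ we have $\Upsilon(q)\leq1$. For $q>0$, the tail bound for the sum of the two normal variables gives $\Upsilon(q)\leq K\beta^2\exp\{\beta^2q/(1+q)\}$. Also $P(q_l=y)\leq e^{-r{\cal I}(y)}$, where
\[
{\cal I}(y)=\frac{1+y}2\log(1+y)+\frac{1-y}2\log(1-y)=\sum_{i\geq1}\frac{y^{2i}}{2i(2i-1)} .
\]
Put $x=q^{1/j}$. The arithmetic--geometric mean inequality, applied to each term of the series, gives $\sum_l{\cal I}(q_l)\geq j{\cal I}(x)$. Choose $x_0\in(0,1)$ with ${\cal I}(x_0)=\alpha\log2$, and take $j\geq6$ with $x_0^{j-2}\leq1/4$. Then
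\[
\alpha\log2\cdot\frac{2x^j}{1+x^j}\leq{\cal I}(x),\qquad 0\leq x\leq1 .
\]
For $x\geq x_0$ this holds because the fraction is at most one. For $x<x_0$ the left side is at most $2x^j\leq x^2/2$. It follows that $\alpha^{-1}\beta^2q/(1+q)\leq r\sum_l{\cal I}(q_l)$. Summing over the $(r+1)^j$ values of $(q_1,\ldots,q_j)$ gives the polynomial bound. $\Box$

\section{The minimax bound: Proof of Theorem \ref{ate}(b)}\label{AppD}

{\bf The alternatives:} Fix an integer $k>9/a$, and put
\[
j=2k+2,\qquad r=\lfloor d/j\rfloor,\qquad s=\lceil\sqrt{n/r}\,\rceil,\qquad\mu=r^{-1/3}.
\]
Then $1/s\asymp\sqrt{d/n}$, and $\mu^k\leq n^{-3}$ for large $n$. Let $W$ follow the design of Section~\ref{factorial}, padded with zero coordinates. Under $P^\circ$ let $G=\bar Q=1/2$.

Draw $z^1,\ldots,z^s$ independently and uniformly, and set $f=s^{-1}\sum_if_{z^i}$. This function has sectional variation norm at most $2^j$, and $|f|\leq1$ on the support of $W$. Let $z^0$ have all entries equal to one. Call the draw {\em good} if $|q_l(z^i,z^{i'})|\leq\mu$ for all $l$ and all $0\leq i<i'\leq s$. By Hoeffding's inequality, this has probability tending to one. For a good draw, $|P^\circ f|\leq n^{-6}$ and $|P^\circ f^2-1/s|\leq n^{-6}$.

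Let $P_{b,f}$ have the same distribution of $W$, with
\[
G=\frac{1+bf}2,\qquad\bar Q(1,\cdot)=\frac1{2(1+bf)},\qquad\bar Q(0,\cdot)=\frac12 .
\]
The sectional variation norm is submultiplicative, because $\phi_u\phi_{u'}=\phi_{u\vee u'}$. A geometric series therefore shows that $P_{b,f}\in{\cal M}_d$ for $0<b\leq b_0$, where $b_0=b_0(j,C,\delta)\leq1/4$. For fixed $b$, large $n$ and a good draw,
\begin{equation}\label{window}
\Psi(P_{b,f})=-\frac b2P^\circ f+\frac{b^2}2P^\circ\frac{f^2}{1+bf}\ \in\ \Big[\frac{b^2}{4s},\frac{b^2}s\Big].
\end{equation}

{\bf The mixtures are indistinguishable:} The density of $P_{b,f}$ with respect to $P^\circ$ is $1+bf(W)\iota(A,Y)$, where $\iota(1,1)=0$, $\iota(1,0)=2$ and $\iota(0,y)=-1$. Thus $P^\circ\iota=0$ and $P^\circ\iota^2=3/2$. Mix $P_{b,f}^n$ over the good draws, and let $\chi^2$ be the chi-square divergence of this mixture from $(P^\circ)^n$. Then $1+\chi^2$ is the mean of $\{1+\frac32b^2P^\circ(ff')\}^n$ over two independent good draws. Drop the conditioning on one of them. With $\lambda=3nb^2/(2s^2)\leq r/8$, we get
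\[
1+\chi^2\leq\frac{1}{P(\mbox{good})}\ \max_{\rm good\ draws}\big(E_ze^{\lambda\Omega(z)}\big)^s,\qquad
\Omega(z)=\sum_{i=1}^s\prod_{l=1}^jq_l(z,z^i).
\]

Fix a good draw and write $q_l^i=q_l(z,z^i)$. The normalized tensors $z_1^i\otimes\cdots\otimes z_k^i$, $i\le s$, have pairwise inner products at most $n^{-3}$ in absolute value. Their Gram matrix thus has norm at most $2$, so $\sum_i\prod_{l\leq k}(q_l^i)^2\leq2$. The same holds for the factors $k+1,\ldots,2k$. By the Cauchy--Schwarz inequality,
\[
|\Omega(z)|\leq2\max_i|q_{j-1}^iq_j^i|\leq\max_i\{(q_{j-1}^i)^2+(q_j^i)^2\}.
\]
Each $q_l^i$ is sub-Gaussian with variance factor $1/r$, and different $l$ are independent. Hence $E_ze^{2\lambda\Omega}\leq s(1-4\lambda/r)^{-1}\leq2s$. Outside an event of probability $2js\exp(-r^{1/3}/2)$, all $|q_l^i|\leq\mu$, and then $\lambda|\Omega|\leq rs\mu^j\leq n^{-4}$. Applying the Cauchy--Schwarz inequality on that exceptional event gives $E_ze^{\lambda\Omega}\leq1+3n^{-4}$ for large $n$. Therefore $\chi^2\to0$, and so does the total variation distance.

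{\bf Coverage:} Fix an integer $N$, and take $b=b_04^{-i}$ for $i=1,\ldots,N$. The $N$ intervals in (\ref{window}) are separated by gaps of order $1/s$. Under $P^\circ$, with probability tending to one, $I_n'$ meets at most one of them. So one of them is met with probability at most $1/N+o(1)$. The same bound holds under the corresponding mixture, also when $I_n'$ is randomized. Some $P_{b,f}\in{\cal M}_d$ thus has coverage at most $1/N+o(1)$. Let $N\to\infty$. $\Box$

\end{document}
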